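# A third kind of self-concordance and the global behaviour of its Newton method

Claude

*Autonomous unpublished manuscript*

## Motivation

The Newton method replaces the objective $f$ by a model with the same first and second derivatives at the current point, and moves to the minimizer of the model. It admits a coordinate-free analysis if the third derivatives of objective and model differ by an amount which is bounded in a metric built from $f$ itself. Two such theories are in use. For the self-concordant functions of Nesterov and Nemirovskii [12] the model is a quadratic polynomial $Q$ and the metric is $f''$. For the projectively self-concordant functions of Hildebrand [6] the model is $-\frac12\log Q$ and the metric is $f''-f'\otimes f'$.

The note [10] places these two classes side by side, stresses the symmetries of the second, and asks which conditions on the pair $(f'(x),f''(x))$ guarantee convergence. For the first class the worst case of a single step is analysed in [5]. The resulting guarantees for the full step are local, while the classical iteration bound for the damped method [12] grows with the initial optimality gap.

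Both classes have more than affine symmetry. The first admits the addition of linear functions, the second admits projective transformations. This suggests the following question.

*Which affinely invariant function classes have additional symmetries, and how do the Newton methods attached to them behave?*

We consider classes defined by a third order condition along lines in dimension $n\ge2$, and continuous symmetries consisting of a change of variables and the addition of a function. Under the non-degeneracy assumptions of Definition 0.1, and where the associated metric is positive definite, there is exactly one family besides the two known ones, up to scaling (Theorem 0.2 and Corollary 0.3). Its model is $+\frac12\log Q$, its metric is $f''+f'\otimes f'$, and it carries a parameter $\gamma$. We call its members *spherically self-concordant*.

The new class lives on a compact space, the sphere of rays in $\mathbb R^{n+1}$. Its globally defined members are the logarithms of smooth, possibly asymmetric norms with Cartan torsion at most $\gamma$. Minimizing them amounts to maximizing a linear form over the unit ball. For this problem it can happen that no condition on the initial point is needed, and the critical value of the parameter is 2.

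- If $\gamma<2$, then in every dimension and from every initial point a Newton method with explicit damping reaches relative accuracy $\varepsilon\le\frac14$ in at most $1+328\pi\gamma/\sqrt{4-\gamma^2}+\log_2\log_2(1/\varepsilon)$ steps (Theorem 0.11).
- If $\gamma>2$, then in no dimension can a deterministic method using derivatives guarantee a fixed fraction of the optimal value after a number of steps independent of the norm (Theorem 0.16). This requires asymmetric norms. For symmetric ones $O(\gamma^3)+\log_2\log_2(1/\varepsilon)$ steps suffice.
- The pure Newton method converges from every initial point if $\gamma\le1$, and also if $n=1$ and $\gamma<2$ (Theorem 0.12). For every $\gamma>2$ and every $n$ it can cycle (Theorem 0.14).

We do not settle the borderline case $\gamma=2$, nor the convergence of the pure method for $n\ge2$ and $1<\gamma<2$.

Several ingredients come from other fields. The metrics $f''\pm f'\otimes f'$ describe the statistical manifolds of constant curvature [9, 14]. The proof of Theorem 0.2 uses the standard grading argument for Lie algebras of vector fields, cf. [8]. Lemma 0.6 is Rund's equation from Finsler geometry [2, Chapter 4]. The value 2 already separates the types in Berwald's list of planar norms of constant torsion [3], and norms of revolution built from such arcs were studied by Asanov [1]. The lower bound uses a resisting oracle in the sense of [11]. Global linear convergence of modified Newton methods was obtained in [7] by assuming that the Hessians at different points are comparable. Our hypothesis is pointwise, and the issue is when it has global consequences.

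## Function classes with additional symmetries

We write $(p,H,T)$ for a triple of a linear, a quadratic, and a cubic form on $\mathbb R^n$.

**Definition 0.1.** An *affinely invariant third order class* is given by a $GL(n)$-invariant set $\mathcal J$ of triples $(p,H,T)$ whose fibres $\mathcal J(p,H)=\{T\mid (p,H,T)\in\mathcal J\}$ have the following properties:

- every fibre is compact,
- $\mathcal J(p,I)\neq\emptyset$ for all small $p$,
- $\mathcal J(0,I)\ne\{0\}$.

A $C^3$ function belongs to the class if $(f',f'',f''')\in\mathcal J$ at every point. The class is *tested along lines* if there is a set $\mathcal S\subset\mathbb R^3$ such that $(p,H,T)\in\mathcal J$ if and only if $(p[h],H[h,h],T[h,h,h])\in\mathcal S$ for all $h\ne0$.

Let $\xi$ be an analytic vector field on $\mathbb R^n$ with local flow $\Psi_t$, and let $\varphi$ be an analytic function. The pair $(\xi,\varphi)$ generates the transformations

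$$f\mapsto f\circ\Psi_t+\int_0^t\varphi\circ\Psi_s\,ds. \tag{1}$$

We call it a *symmetry* if the action of (1) on derivatives up to order three preserves $\mathcal J$ wherever it is defined. The pairs with affine $\xi$ and constant $\varphi$ are the *trivial* symmetries. A *symmetry algebra* is a Lie algebra of symmetries containing the trivial ones, the bracket being that of the vector fields $\xi\,\partial_x+\varphi\,\partial_f$.

For $\kappa\in\mathbb R$ let $\mathfrak s_\kappa$ be spanned by the trivial symmetries and the pairs $(\kappa\,\ell(x)x,\ \ell(x))$, where $\ell$ runs through the linear forms. Set

$$G=f''-\kappa f'\otimes f',\qquad C[h,h,h]=f'''[h,h,h]-6\kappa f''[h,h]f'[h]+4\kappa^2(f'[h])^3. \tag{2}$$

The same formulas associate forms $G,C$ to any triple $(p,H,T)$.

**Theorem 0.2.** *Let $n\ge2$, and let $\mathfrak s$ be a symmetry algebra of an affinely invariant third order class. If $\mathfrak s$ contains a non-trivial symmetry, then $\mathfrak s=\mathfrak s_\kappa$ for some $\kappa\in\mathbb R$, and $(p,H,T)\in\mathcal J$ if and only if $(0,G,C)\in\mathcal J$.*

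*Proof.* Denote by $\xi_k,\varphi_k$ the homogeneous parts of degree $k$ at the origin. We first show that every symmetry satisfies

$$\xi=O(|x|^2),\ \ \varphi=O(|x|^3)\quad\Longrightarrow\quad \xi_2=0,\ \ \xi_3=0,\ \ \varphi_3=0. \tag{3}$$

Let $f'(0)=0$ and $f''(0)=H\succ0$. Up to order three, (1) adds to $f$ the cubic polynomial $t(H[x,\xi_2(x)]+\varphi_3(x))$, where $t\in\mathbb R$ is arbitrary. The fibre $\mathcal J(0,H)$ is non-empty and compact, so this polynomial vanishes. As this holds for every $H\succ0$, we get $\varphi_3=0$ and $\xi_2=0$. Now let $f'(0)=p$ be small and $f''(0)=I$. Then (1) adds $t\,p[\xi_3(x)]$, and $\xi_3=0$ follows in the same way.

The brackets with constant vector fields are partial derivatives. Hence an element of $\mathfrak s$ with $\xi,\varphi=O(|x|^3)$ is zero, since otherwise a suitable derivative of it would vanish to order exactly three, contrary to (3).

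The bracket $L$ with the Euler field multiplies the pair $(\xi_{k+1},\varphi_k)$ by its *weight* $k$. The operator $(L+1)L(L-1)(L-2)$ maps $\mathfrak s$ to elements with $\xi,\varphi=O(|x|^3)$ and is thus zero on $\mathfrak s$. It follows that $\mathfrak s$ is the direct sum of its subspaces $\mathfrak s^{(k)}$ of weight $k=-1,0,1,2$. The first two consist of the trivial symmetries. Derivatives of elements of $\mathfrak s^{(2)}$ lie in $\mathfrak s^{(1)}$, and so $\mathfrak s^{(1)}\neq0$.

By (3), an element $(\xi_2,\ell)$ of $\mathfrak s^{(1)}$ is determined by $\ell$. The space $\mathfrak s^{(1)}$ is invariant under linear maps with positive determinant. Therefore every linear form $\ell$ occurs, and the corresponding field $\xi^\ell$ depends equivariantly on $\ell$. Let $\ell(x)=1$. The linear map which fixes $x$ and doubles the vectors of $\ker\ell$ must fix $\xi^\ell(x)$, whence $\xi^\ell(x)=\kappa x$. All pairs $(\ell,x)$ with $\ell(x)=1$ are equivalent under the group, so $\kappa$ is a constant and $\xi^\ell(x)=\kappa\,\ell(x)x$.

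Suppose that $(\xi_3,\frac12B[x,x])$ is a non-zero element of $\mathfrak s^{(2)}$. Then $B\neq0$ by (3). Differentiation gives an element of $\mathfrak s^{(1)}$, so $\xi_3'(x)[v]=\kappa B[v,x]x$. The symmetry of $\xi_3''$ yields $\kappa B[v,x]w=\kappa B[w,x]v$ for all $v,w,x$. Since $n\ge2$, we obtain $\kappa=0$ and $\xi_3=0$. The linear images of $B$ span all quadratic forms, so the addition of any quadratic form is a symmetry, and $\mathcal J(0,4I)=\mathcal J(0,I)$. On the other hand $\mathcal J(0,4I)=8\,\mathcal J(0,I)$ by affine invariance. Compactness forces $\mathcal J(0,I)=\{0\}$, which is excluded. Thus $\mathfrak s=\mathfrak s_\kappa$.

For $\kappa=0$ the last assertion follows by adding a linear function to $f$. For $\kappa\ne0$ the pair $(\xi^\ell,\ell)$ generates at time 1 the transformation

$$f(x)\mapsto f(x/\lambda)-\kappa^{-1}\log\lambda,\qquad \lambda=1-\kappa\,\ell(x). \tag{4}$$

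It adds $\ell$ to $f'(0)$. It takes $P=e^{-\kappa f}$ to $\lambda P(x/\lambda)$ and $Q=e^{-2\kappa f}$ to $\lambda^2Q(x/\lambda)$, and hence preserves $f(0)$, $P''(0)$, and $Q'''(0)$. Since

$$P''=-\kappa PG,\qquad Q'''=-2\kappa QC, \tag{5}$$

it preserves $G$ and $C$ at the origin. It remains to choose $\ell=-p$. □

**Corollary 0.3.** *If the class in Theorem 0.2 is tested along lines, then there exists $\gamma>0$ such that a triple with $G\succ0$ lies in $\mathcal J$ if and only if*

$$|C[h,h,h]|\le2\gamma\,(G[h,h])^{3/2}\qquad\text{for all }h. \tag{6}$$

*Conversely, for all $\kappa$ and $\gamma>0$ the class defined by $G\succ0$ and (6) has the symmetry algebra $\mathfrak s_\kappa$.*

*Proof.* Let $\|T\|$ be the maximum of $T[h,h,h]$ on the unit sphere. The sphere is connected, so the set of triples $(0,|h|^2,T[h,h,h])$ with $h\neq0$ equals $\{(0,r^2,r^3t)\mid r>0,\ |t|\le\|T\|\}$. This set depends only on $\|T\|$ and grows with it. Hence $\mathcal J(0,I)$ is a ball $\{\|T\|\le2\gamma\}$, and (6) follows from Theorem 0.2 and affine invariance.

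The converse is clear for $\kappa=0$. For $\kappa\ne0$ the algebra $\mathfrak s_\kappa$ generates linear substitutions in the homogeneous function $t\,e^{-\kappa f(x/t)}$. Near a given point these are composed of affine substitutions, the addition of a constant, and (4). □

Multiplying $f$ by a positive constant we may achieve $\kappa\in\{0,1,-1\}$, and also $\gamma=1$ if $\kappa=0$. The values $\kappa=0$ and $\kappa=1$ give the differential inequalities of [12] and [6]. In all three cases the symmetry algebra has dimension $(n+1)^2$.

The symmetries also determine the Newton method. Suppose the model obeys an equation $q'''=\Theta(q',q'')$ which is invariant under affine maps and under $\mathfrak s_\kappa$. The substitution $x\mapsto-x$ shows that $\Theta(0,G)=0$, so the equation reads $C=0$. Its solutions are the quadratic polynomials $Q$ if $\kappa=0$, and by (5) the functions $-\frac1{2\kappa}\log Q$ otherwise. From now on $\kappa=-1$ and $n\ge1$.

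## Quadratic convergence region for spherically self-concordant functions

**Definition 0.4.** A $C^3$ function $f$ is *spherically self-concordant* with parameter $\gamma\ge0$ if $G=f''+f'\otimes f'\succ0$ and

$$|f'''[h,h,h]+6f''[h,h]f'[h]+4(f'[h])^3|\le2\gamma\,(G[h,h])^{3/2}$$

at all points and for all $h$.

The symmetries act linearly on the homogeneous function $N(t,x)=t\,e^{f(x/t)}$. We study the case where $N$ is defined on all of $\mathbb R^{n+1}$.

A *Minkowski norm* is a positively homogeneous function $N$ of degree 1 which is positive and $C^3$ away from the origin, and for which $E=\frac12N^2$ has a positive definite Hessian $g_x=E''(x)$ at every $x\ne0$. It is convex, and it is called *symmetric* if $N(-x)=N(x)$. We write $\|\cdot\|_x$ for the Euclidean norm defined by $g_x$. The *Cartan tensor* is $A_x=\frac12N(x)E'''(x)$. By homogeneity

$$g_xx=E'(x),\qquad\|x\|_x=N(x),\qquad A_x[x,\cdot,\cdot]=0.$$

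We say that $N$ has *torsion at most $\gamma$* if $|A_x[h,h,h]|\le\gamma\|h\|_x^3$ for all $x\neq0$ and all $h$. This implies $|A_x[h,k,l]|\le\gamma\|h\|_x\|k\|_x\|l\|_x$ [12, Appendix 1].

**Lemma 0.5.** *Let $f$ be the restriction of $\log N$ to an open subset of an affine hyperplane not containing the origin. Then $f$ is spherically self-concordant with parameter $\gamma$ if and only if $g_x\succ0$ and the torsion is at most $\gamma$ at all points of this subset.*

*Proof.* Let $\bar h=h-f'[h]x$ be the projection of a tangent vector $h$ onto $\ker E'(x)$ along $x$. Differentiating $e^{2f}=2E$ we obtain $G[h,h]=g_x[\bar h,\bar h]/N^2$ and $C[h,h,h]=2A_x[\bar h,\bar h,\bar h]/N^3$. The vector $\bar h$ runs through the $g_x$-orthogonal complement of $x$, and the claim follows. □

Given a linear form $c\ne0$, we consider the problem

$$V^*=\max_{x\neq0}V(x),\qquad V(x)=\frac{\langle c,x\rangle}{N(x)}.$$

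It is equivalent to minimizing $f=\log N$ on the hyperplane $\langle c,x\rangle=1$, and it has a unique optimal ray. The second order Taylor polynomial of $N^2$ at $x$ is $y\mapsto\|y\|_x^2$, so the model is $\log\|y\|_x$. Up to a positive factor, its minimizer on the hyperplane is

$$x_+=g_x^{-1}c. \tag{7}$$

This is the *pure Newton step*. It depends only on the ray through $x$, it is defined for every $x\neq0$, and it always yields $\langle c,x_+\rangle>0$. It coincides with the ordinary Newton step for the function $E-\langle c,\cdot\rangle$.

If $\langle c,x\rangle>0$, we normalize $N(x)=1$ and write

$$g_x^{-1}c=\langle c,x\rangle\,(x+\delta e),\qquad\delta\ge0,\quad\|e\|_x=1,\quad g_x[x,e]=0.$$

The *decrement* $\delta$ is the tangent of the angle between $c$ and $E'(x)$ in the dual local norm. The *damped step* leads to $x+\frac{\delta}{1+\gamma\delta}e$.

Our estimates come from planar sections of the norm.

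**Lemma 0.6.** *Parametrize the unit circle $X(s)$ of a planar Minkowski norm such that $\|X'\|_X=1$. Then $X,X'$ is a $g_X$-orthonormal basis, and*

$$X''+aX'+X=0,\qquad a=A_X[X',X',X']. \tag{8}$$

*Conversely, let $a$ be continuous and periodic, and let $X$ be a solution of (8) with the same period which satisfies $\det(X,X')>0$ and turns once around the origin. Then $X$ is the unit circle of a Minkowski norm with $A_X[X',X',X']=a$.*

*Proof.* We have $g_X[X,X']=E'(X)[X']=0$ and $\frac d{ds}g_X=2A_X[X',\cdot,\cdot]$. Differentiating $g_X[X,X']=0$ and $g_X[X',X']=1$ gives $g_X[X,X'']=-1$ and $g_X[X',X'']=-a$.

Conversely, let $N$ be homogeneous with $N(X)=1$, and let $g(s)$ be the scalar product in which $X,X'$ are orthonormal. Then $g$ is $C^1$, and $E'(x)=g(s)x$ on the ray through $X(s)$. From (8) we get $g'X=0$ and $g'[X',X']=2a$. Hence $E''=g$, so $E$ is $C^3$ with the stated Cartan tensor. □

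Equation (8) describes an oscillator with variable damping $|a|\le\gamma$. The value 2 is that of critical damping.

Let $y$ be a fixed vector of the plane, and write $y=\alpha X+\beta X'$. By (8),

$$\alpha'=\beta,\qquad\beta'=-\alpha+a\beta. \tag{9}$$

For the rest of this section $N$ has torsion at most $\gamma$. Define

$$\omega_\pm(z)=\int_0^z\frac{t\,dt}{1\pm\gamma t+t^2}.$$

**Lemma 0.7.** *Let $x,e$ be $g_x$-orthonormal and $z_0\ge0$. Then $\log N(x+z_0e)\ge\omega_+(z_0)$. If $1-\gamma t+t^2>0$ on $[0,z_0]$, then also $\log N(x+z_0e)\le\omega_-(z_0)$.*

*Proof.* Let $y=x+z_0e$, and follow the unit circle from $X(0)=x$ in the direction $X'(0)=e$ until $X(S)=y/N(y)$. On $[0,S)$ we have $\beta>0$, so $\alpha$ increases from 1 to $N(y)$. The quotient $z=\beta/\alpha\ge0$ runs from $z_0$ to 0, and by (9)

$$z'=-(1-az+z^2),\qquad\log N(y)=\int_0^Sz\,ds. \tag{10}$$

Thus $-\frac d{ds}\omega_+(z)\le z$, which gives the lower bound. Under the additional assumption $z$ decreases, and $-\frac d{ds}\omega_-(z)\ge z$. □

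**Lemma 0.8.** *The damped step increases $\log V$ by at least $\omega_+(\delta)$. If $\gamma\delta<1$, then the decrement $\delta_+$ after the pure step satisfies*

$$\frac{\delta_+}{\sqrt{1+\delta_+^2}}\le\frac{\gamma\delta^2}{(1-\gamma\delta)^2}.$$

*Proof.* Put $z=\delta/(1+\gamma\delta)$. By Lemma 0.7 the increase is at least $\log(1+\delta z)-\omega_-(z)$. The partial derivative of this expression with respect to $z$ vanishes at the chosen value. Its total derivative with respect to $\delta$ is hence $z/(1+\delta z)=\omega_+'(\delta)$, and the first claim follows.

For the second claim use the arc from the proof of Lemma 0.7 with $y=x+\delta e$. From (10) we get $S\le\int_0^\delta(1-\gamma t)^{-1}dt$, that is, $e^{\gamma S}\le(1-\gamma\delta)^{-1}$. The local norms along the arc, and their duals, differ by a factor of at most $e^{\gamma S}$. Therefore the linear form

$$g_yy-g_xy=2\int_0^S\beta\,A_X[X',X',\cdot]\,ds$$

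has dual norm at $y$ at most $2\gamma e^{\gamma S}\int_0^S\beta\,ds=2\gamma e^{\gamma S}(N(y)-1)$. Now $g_xy$ is a multiple of $c$, and $g_yy=E'(y)$ has dual norm $N(y)$. The sine of the angle between them is thus at most

$$2\gamma e^{\gamma S}\Big(1-\frac1{N(y)}\Big)\le2\gamma e^{\gamma S}\omega_-(\delta)\le\frac{\gamma\delta^2}{(1-\gamma\delta)^2}.\qquad\square$$

**Corollary 0.9.** *Let $\gamma\ge2$ and $\gamma\delta\le\frac14$. Then $\delta_+\le2\gamma\delta^2$ and $\log(V^*/V(x))\le2\delta^2$.*

*Proof.* The sine in Lemma 0.8 is at most $\frac{16}9\gamma\delta^2\le\frac1{18}$. The cosine then exceeds $\frac89$, which gives the first inequality.

For $0<z\le2/\gamma$ we have $\omega_+(z)>z^2/8$. Hence every unit vector $e'$ orthogonal to $x$ satisfies

$$V(x+ze')<V(x)\exp(\delta z-z^2/8).$$

The exponent is at most $2\delta^2$, and it is non-positive at $z=2/\gamma$. The convex set $\{V\ge V(x)\}$ contains $x$ and misses the boundary of the cone generated by these points $x+ze'$. It therefore lies in this cone, and the second inequality follows. □

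A norm of smaller torsion is covered by Corollary 0.9 with $\gamma=2$.

## Global convergence for $\gamma<2$

For $\gamma<2$ set

$$\Lambda=\frac{\pi\gamma}{\sqrt{4-\gamma^2}}.$$

The next lemma shows that a single Hessian describes the whole norm up to a factor which does not depend on the dimension.

**Lemma 0.10.** *Let $N$ have torsion at most $\gamma$. Let either $\gamma<2$ and $\Gamma=\Lambda$, or $N$ be symmetric and $\Gamma=\pi\gamma/2$. Then for all $x,y\neq0$*

$$e^{-\Gamma}\|y\|_x\le N(y)\le e^\Gamma\|y\|_x,\qquad V(x_+)\ge e^{-2\Gamma}V^*.$$

*Proof.* Choose a plane containing $x$ and $y$, and put $\alpha=R\cos\psi$, $\beta=R\sin\psi$ in (9). Then $R=\|y\|_X$ and

$$(\log R)'=a\sin^2\psi,\qquad\psi'=-(1-a\sin\psi\cos\psi).$$

As $X$ moves from the ray of $x$ to the ray of $y$, the quantity $R$ changes from $\|y\|_x$ to $N(y)$.

If $\gamma<2$, then for a suitable orientation $\psi$ decreases strictly from a value in $[0,\pi]$ to 0. The quotient $a\sin^2\psi/(1-a\sin\psi\cos\psi)$ is increasing in $a$. The change of $\log R$ is hence bounded in absolute value by

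$$\int_0^\pi\frac{\gamma\sin^2\psi\,d\psi}{1\mp\gamma\sin\psi\cos\psi}=\frac\gamma2\int_0^\pi\frac{d\psi}{1\mp\frac\gamma2\sin2\psi}=\Lambda.$$

The first equality uses periodicity and the substitution $\psi\mapsto\frac\pi2-\psi$.

Let now $N$ be symmetric. The curve $g_XX$ bounds the polar of the planar unit disc, and its derivative is $g_XX'$. These two vectors form the basis dual to $X,X'$. With $W=\det(X,X')$, the areas of the disc and of its polar are therefore $\frac12\oint W\,ds$ and $\frac12\oint W^{-1}ds$. Their product is at most $\pi^2$ by the Blaschke–Santaló inequality [13]. The Cauchy–Schwarz inequality gives the classical bound $\oint ds\le2\pi$. The ray of $y$ is thus at parameter distance at most $\pi/2$ from that of $x$ or of $-x$. Since $g_{-x}=g_x$ and $|(\log R)'|\le\gamma$, the first claim follows in this case too.

Finally, $\langle c,y\rangle=g_x[x_+,y]$ for all $y$. Hence $V^*\le e^\Gamma\|x_+\|_x$ and $V(x_+)\ge e^{-\Gamma}\|x_+\|_x$. □

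For $\gamma\ge2$ let $\mathcal M_\gamma$ be the following method. It starts with a pure step from an arbitrary point $x_0\ne0$. It then makes damped steps as long as $\gamma\delta>\frac14$, and pure steps afterwards.

**Theorem 0.11.** *Let $N$ be a Minkowski norm on $\mathbb R^{n+1}$ with torsion at most $\gamma$, let $x_0\neq0$, and let $0<\varepsilon\le\frac14$.*

*(a) If $\gamma<2$, then $\mathcal M_2$ finds a point with $V\ge(1-\varepsilon)V^*$ in at most $1+328\Lambda+\log_2\log_2(1/\varepsilon)$ steps.*

*(b) If $N$ is symmetric and $\gamma\ge2$, then $\mathcal M_\gamma$ finds such a point in at most $1+41\pi\gamma^3+\log_2\log_2(1/\varepsilon)$ steps.*

*Proof.* Apply the results of the previous section with the parameter $\bar\gamma=\max(\gamma,2)$. After the first step $\log(V^*/V)\le2\Gamma$ by Lemma 0.10. Each damped step reduces this quantity by at least

$$\omega_+\Big(\frac1{4\bar\gamma}\Big)\ge\frac{64}{81}\cdot\frac1{32\bar\gamma^2}>\frac1{41\bar\gamma^2}.$$

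There are hence at most $82\bar\gamma^2\Gamma$ damped steps. After $k$ further pure steps Corollary 0.9 gives $2\bar\gamma\delta\le2^{-2^k}$ and $\log(V^*/V)\le2^{-2^{k+1}}$. It suffices to take $k=\lceil\log_2\log_2(1/\varepsilon)\rceil-1$. □

The method in part (a) does not need to know $\gamma$. In the following cases the damping can be dropped altogether.

**Theorem 0.12.** *Let $N$ be a Minkowski norm on $\mathbb R^{n+1}$ with torsion at most $\gamma<2$. Then iteration (7) has no cycle of length two. If $\gamma\le1$ or $n=1$, then it converges to the optimal ray from every $x_0\neq0$, and the decrement tends to zero quadratically.*

*Proof.* Suppose (7) exchanges the rays of two distinct points $x,y$ with $N(x)=N(y)=1$. Then $c$ is positive on both, and so $g_x[x,y]>0$ and $g_y[x,y]>0$. Let $X(s)$, $s\in[0,S]$, be the arc from $x$ to $y$. As in the proof of Lemma 0.7, $y$ is a positive multiple of $X+zX'$ and $x$ is a positive multiple of $X-wX'$, where $z,w\ge0$ satisfy

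$$z'=-(1-az+z^2),\qquad w'=1+aw+w^2,\qquad z(S)=w(0)=0.$$

The decrements at $x$ and $y$ are $z_0=z(0)$ and $w_1=w(S)$. By (10), the two steps change $\log V$ by $\log(1+z_0^2)-\int z\,ds$ and by $\log(1+w_1^2)-\int w\,ds$. These changes sum to zero, so

$$\int_0^S(z+w)\,ds=\log(1+z_0^2)+\log(1+w_1^2)\ge2\log(1+z_0w_1). \tag{11}$$

On the other hand $zw'-wz'=(z+w)(1+zw)$, whatever the function $a$ is. Since $|a|<2$, we have $z'<0<w'$. Thus $z<z_0$ and $w<w_1$ on $(0,S)$, and

$$\int_0^S(z+w)\,ds=\int_0^S\frac{zw'-wz'}{1+zw}\,ds<\int_0^S\Big(\frac{z_0w'}{1+z_0w}-\frac{w_1z'}{1+zw_1}\Big)ds=2\log(1+z_0w_1).$$

This contradicts (11).

Let $n=1$. By Lemma 0.10 the iteration induces a continuous map of the compact interval $\{\langle c,x\rangle=1,\ V\ge e^{-2\Lambda}V^*\}$ into itself, and enters this interval after one step. By a theorem of Coppel [4], if a continuous self-map of a compact interval has no cycle of length two, then each of its orbits converges to a fixed point. At a fixed point $\delta=0$, so the decrements tend to zero.

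Let $\gamma\le1$. By Lemma 0.7 every step after the first increases $\log V$ by at least

$$\log(1+\delta^2)-\omega_-(\delta)=\int_0^\delta\frac{t\,(1-2\gamma t+t^2)}{(1+t^2)(1-\gamma t+t^2)}\,dt.$$

This is a strictly increasing function of $\delta$. As $V$ is bounded, the decrements again tend to zero. In both cases Corollary 0.9 completes the proof. □

## Counterexamples for $\gamma>2$

We construct planar norms from solutions $X=(u,v)$ of (8) and rotate them about the $u$-axis. Points of $\mathbb R^{n+1}$ are written as $(u,Y)$ with $Y\in\mathbb R^n$, and $\langle c,(u,Y)\rangle=u$ throughout. The determinant $W=uv'-vu'$ satisfies $W'=-aW$.

**Lemma 0.13.** *Let $N_0$ be a planar Minkowski norm which is even in $v$, and let $N(u,Y)=N_0(u,|Y|)$. Suppose that at a point of the unit circle we have $v>0$, $u'<0$, $|a|\le\gamma$, and $|b|\le\gamma$, where*

$$b=-\frac u{u'}-\frac{v'}v.$$

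*Then at the corresponding points of $\mathbb R^{n+1}$ we have $g\succ0$, and the torsion of $N$ is at most $\gamma$.*

*Proof.* Let $E_0=\frac12N_0^2$ and $\mu=v^{-1}\partial E_0/\partial v$. The function $\mu$ is homogeneous of degree 0. On the unit circle $E_0'=(v',-u')/W$, so $\mu=-u'/(Wv)>0$, and $(\log\mu)'=b$ by (8).

Decompose a vector as $h=h_0+k$, where $h_0=\lambda X+\sigma X'$ lies in the meridian plane and $k$ is orthogonal to this plane. Then

$$E(X+h)=E_0(X+h_0)+\tfrac12\mu(X+h_0)|k|^2+O(|h|^4).$$

Hence $\|h\|_X^2=\lambda^2+\sigma^2+\mu|k|^2$ and $A_X[h,h,h]=a\sigma^3+\frac32b\,\sigma\mu|k|^2$. For $\|h\|_X=1$ the last expression is bounded in absolute value by $\frac\gamma2(3|\sigma|-|\sigma|^3)\le\gamma$. □

**Theorem 0.14.** *For every $\gamma>2$ and $n\ge1$ there is a symmetric Minkowski norm on $\mathbb R^{n+1}$ with torsion at most $\gamma$ for which iteration (7) has a cycle of length two.*

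*Proof.* We start (8) at $X(0)=(1,0)$, $X'(0)=(0,1)$. The step (7) takes $X$ to $uX+u'X'$. In the coordinate $t=v/u$ it is given by

$$t_+=\frac{uv+u'v'}{u^2+u'^2}.$$

For $a\equiv-\gamma$ we have $u'=-v$ and $v'=u+\gamma v$. Then $t'=1+\gamma t+t^2$, so $t$ reaches the value 1 at some $s_1$. Moreover,

$$(uv)'=u^2+\gamma uv-v^2>0\ \text{ on }[0,s_1],\qquad t_++t=1-\frac\gamma2<0\ \text{ at }s_1.$$

Replace $a$ by a continuous function with values in $[-\gamma,0]$ and compact support in $(0,s_1)$. If it is close enough to $-\gamma$ in $L^1(0,s_1)$, then the inequalities $(uv)'>0$ on $[0,s_1]$ and $t_++t<0$ at $s_1$ persist.

Beyond $s_1$ the curve is an ellipse, so $(uv)'$ has a first zero $S>s_1$, and $u,v>0$ on $(0,S]$. Rescale the coordinate $v$ such that $u(S)=v(S)$. Then $u'(S)=-v'(S)$. Since $a$ vanishes near both ends of the arc, its images under the reflections in the axes and diagonals join to a closed solution of (8) with continuous coefficient. By Lemma 0.6 this defines a symmetric planar norm $N_0$ of torsion at most $\gamma$.

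For small $s>0$ we have $t_+=0$, and hence $t_++t>0$. Thus $t_+=-t\ne0$ at some point of the arc. By the symmetry $v\mapsto-v$ this point lies on a cycle of length two.

It remains to rotate $N_0$. Put $P=-vu'/W$. From (8) we compute

$$P'=\frac{uv-u'v'}W,\qquad bP=\frac{uv+u'v'}W,\qquad(bP)'=aP'.$$

In the open positive quadrant $u'<0<v'$ by convexity, so $P'>0$. Both $P$ and $bP$ vanish at $s=0$, and therefore $|b|\le\gamma$. By symmetry and continuity this holds wherever $v>0$. Near the $u$-axis $N_0^2$ is a diagonal quadratic form. By Lemma 0.13 the rotated function is thus a Minkowski norm of torsion at most $\gamma$. Its Hessians on a meridian plane are block diagonal, so the cycle persists. □

We now turn to arbitrary methods. The hard instances are perturbations of the following norms.

**Lemma 0.15.** *Let $\gamma>2$. For all large $m$ there is a Minkowski norm $N_m$ on $\mathbb R^{n+1}$ with torsion at most $\gamma$ such that $N_m(1,Y)=\cosh|Y|$ for $|Y|\le m$. The function $\log\cosh|Y|$ is spherically self-concordant on $\mathbb R^n$ with parameter 2.*

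*Proof.* On $[0,m]$ take $X(s)=(1,s)/\cosh s$. This solves (8) with $a=2\tanh s$, and $b=2\coth2s-1/s\in(0,2)$ for $s>0$. The rotated function $u\cosh(|Y|/u)$ is smooth with $g\succ0$ on the positive $u$-axis. As $m$ is arbitrary, the local computations of Lemmas 0.13 and 0.5 give the last assertion.

To continue the curve, write $(u,u')=R_u(\cos\theta_u,-\sin\theta_u)$, and similarly for $v$. Both phases obey

$$\theta'=1-a\sin\theta\cos\theta,$$

and $b=\cot\theta_u+\tan\theta_v$. Put $\tau=\tanh m$ and $\sigma=1/\cosh m$, and keep $a=2\tau$ constant for $s\ge m$. Then

$$\tan\theta_u=\tau+\sigma\tan(\sigma(s-m)),\qquad\tan\theta_v=\tau-\sigma\cot\big(\sigma(s-m)+\arctan(m\sigma)\big).$$

The phase $\theta_u$ reaches $\frac\pi2$ at $s_1=m+\frac\pi{2\sigma}$. Since $\theta_u'\ge1$ for $\theta_u\in[\frac\pi2,\pi]$, it reaches $\frac{5\pi}6$ at some $s_2<s_1+2$. For large $m$ we have on $[m,s_2]$

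$$\tau-\frac1m\le\tan\theta_v\le\tau+\sigma\tan((m+2)\sigma),$$

so $\theta_v\to\frac\pi4$ uniformly on this interval as $m\to\infty$. It follows that $|b|\le2+o(1)$ on $[m,s_1]$ and $|b|\le1+o(1)$ on $[s_1,s_2]$. The difference $\theta_u-\theta_v$ is close to $\frac\pi4$ at $s_1$ and to $\frac{7\pi}{12}$ at $s_2$.

Starting at some $s_*\in[s_1,s_2]$, let $a$ decrease linearly to zero over an interval of fixed small length. As $|\theta'|\le2$, the phases change little on this interval, and $|b|<2$ there. By the intermediate value theorem we may choose $s_*$ such that $\theta_u-\theta_v=\frac\pi2$ at its end.

From there on set $a=0$. Then $b=0$, and $X=(R_u\cos\theta_u,R_v\sin\theta_u)$ with constant $R_u,R_v$. We follow this ellipse to the negative $u$-axis and reflect the whole curve in the $u$-axis. The conditions $v>0$ and $u'<0$ hold along the entire upper arc, and Lemmas 0.6 and 0.13 yield the norm $N_m$. □

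By a *deterministic method* we mean a rule which knows $n$, $\gamma$, and $c$, and chooses non-zero points $x_1,x_2,\dots$, each as a function of the values of $N$ and its derivatives at the preceding points.

**Theorem 0.16.** *Let $\gamma>2$, $n\ge1$, $K\in\mathbb N$, and $\varepsilon>0$. For every deterministic method there is a Minkowski norm on $\mathbb R^{n+1}$ with torsion at most $\gamma$ on which $V(x_j)\le\varepsilon V^*$ for $j=1,\dots,K$.*

*Proof.* Let $0<\eta\le\frac12$. Let $\phi:\mathbb R^n\to\mathbb R^n$ be smooth, with compact support in the open unit ball, and with derivatives of order 0 to 3 bounded by $\eta$. Put $Z(Y)=Y-m\,\phi(Y/m)$. We modify $N_m$ on the cone $|Y|\le mu$ by setting

$$N(1,Y)=\cosh|Z(Y)|,\qquad|Y|\le m.$$

Since $Z(Y)=Y$ near $|Y|=m$, the function $N$ is $C^3$. We claim that it is a Minkowski norm of torsion at most $\gamma$ if $\eta$ is small enough, independently of $m$.

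Let $U(Z)=\log\cosh|Z|$, and let $G_U,C_U$ be its forms (2). With $r=|Z|\le2m$, the eigenvalues of $G_U$ are 1 in the radial direction and $r^{-1}\tanh r\ge(1+r)^{-1}$ in the other directions. Hence for $m\ge1$

$$\frac{|k|^2}{3m}\le G_U[k,k]\le|k|^2,\qquad(U'[k])^2\le G_U[k,k].$$

Take a direction $h$, set $k=Z'[h]$, and normalize $G_U[k,k]=1$. Then $|h|^2\le4|k|^2\le12m$. The vectors $k_2=Z''[h,h]$ and $k_3=Z'''[h,h,h]$ therefore satisfy $|k_2|\le12\eta$ and $|k_3|\le42\eta$. For $f=U\circ Z$ the chain rule gives

$$G[h,h]=1+U'[k_2],\qquad C[h,h,h]=C_U[k,k,k]+3U''[k,k_2]+U'[k_3]+6U'[k]U'[k_2].$$

Using $U''=G_U-U'\otimes U'$ and Lemma 0.15 we obtain $G[h,h]=1+O(\eta)$ and $|C[h,h,h]|\le4+O(\eta)$, with absolute constants. Our claim follows from Lemma 0.5. We fix $\eta$ accordingly.

We now choose $\phi$ in response to the method. A point $x_j=(u_j,Y_j)$ with $u_j\le0$ has $V(x_j)\le0$, and the answer there does not depend on $\phi$. The other points are represented by $y_j=Y_j/(mu_j)$.

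Fix a smooth function $\chi$ with compact support in the open unit ball which equals 1 on the ball of radius $\frac12$. Let $B\ge1$ bound its derivatives of order 0 to 3. Define radii by

$$r_0=1,\qquad r_{j+1}=\frac{\eta\,r_j^3}{4BK}.$$

They do not depend on $m$, so we may take $m$ large enough for Lemma 0.15 and for $\cosh(mr_K/2)\ge1/\varepsilon$.

We construct maps $\phi_j$ and points $p_j$ such that $\phi_j\equiv p_j$ on the open ball $D_j$ with centre $p_j$ and radius $r_j$, and such that $D_j$ contains none of $y_1,\dots,y_j$. Start with $\phi_0=0$ and $p_0=0$. The answers for $\phi_j$ at $x_1,\dots,x_j$ determine $x_{j+1}$. Let $e_1$ be a fixed unit vector. The two open balls with centres $p_j\pm r_{j+1}e_1$ and radius $r_{j+1}$ are disjoint and lie within distance $r_j/2$ of $p_j$. Let $D_{j+1}$ be one which does not contain $y_{j+1}$, and put, with the corresponding sign,

$$\phi_{j+1}(y)=\phi_j(y)\pm r_{j+1}\,\chi\Big(\frac{y-p_j}{r_j}\Big)e_1.$$

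The added term has compact support in $D_j$, so the earlier answers remain valid. Its derivatives of order 0 to 3 are bounded by $\eta/K$. Hence $\phi=\phi_K$ is admissible, and on the corresponding norm the method generates the points $x_1,\dots,x_K$.

Since $Z(mp_K)=0$, we have $V^*\ge1$. If $|y_j|\le1$, then $|Z(my_j)|\ge\frac m2|y_j-p_K|\ge mr_K/2$. If $|y_j|>1$, then $N(1,my_j)\ge\cosh m$ by convexity. In both cases $V(x_j)\le\varepsilon$. □

Theorems 0.11 and 0.16 show that 2 is the threshold for a uniform iteration bound in every dimension. Theorems 0.12 and 0.14 show that it is also the threshold for global convergence of the pure method if $n=1$. For $n\ge2$ they only place the latter threshold in the interval $[1,2]$.

**Problem 0.1.** *Let $n\ge2$ and $1<\gamma<2$. Decide whether iteration (7) converges from every initial point for every Minkowski norm on $\mathbb R^{n+1}$ with torsion at most $\gamma$.*
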